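# Purification scaling functions without the replica trick, for every Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve two random-matrix models of purification from the maximally mixed state, in the limit of large dimension at fixed rescaled time $x$. They are the multiplicative Dyson Brownian motion with any index $\beta>0$, and products of real or complex Ginibre matrices ($\beta=1,2$). The moments of the density matrix were known for general $\beta$ when the replica number $N$ is an integer at least as large as the degree of the moment. That condition excludes Born's rule ($N=1$) and forced measurements ($N=0$). We prove an exact formula for all moments, all $x>0$ and all real $N>-\beta/2$. It is an absolutely convergent series of bound states and continua, and it reduces to the known sum over partitions at large integer $N$. The formula gives the late-time asymptotics of the purity, which changes form at $\beta+2N=4$. Below this threshold it also gives the asymptotics of the Rényi entropies of order $n\ge1$. For real dynamics under Born's rule these decay as $x^{-3/2}e^{-9x/8}$. We also prove that the replica expansion at small $x$ is correct to all orders for integer $n\ge2$.

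## Introduction

A quantum system that is both scrambled and weakly measured loses its entropy very slowly. The time $t_{\rm P}$ needed to reach an entropy of order one grows exponentially with the system size [1]. De Luca, Liu, Nahum and Zhou [2] argued that on this scale the spectrum of the density matrix has a universal law, which depends on $x=t/t_{\rm P}$ and can be computed from products of random matrices. For complex matrices they obtained small-$x$ expansions and a resummation of the Born-rule von Neumann entropy. The complex case is special because it is determinantal. This property underlies the solvable monitoring models of Refs. [3] and the work on singular values of long products in Refs. [4]. Clifford circuits form a separate class, which has been solved without replicas [5].

Gerbino, Kim, Giachetti, De Luca and Turkeshi [6] extended the theory to real matrices and to a general Dyson index $\beta$. Their main formula expresses a moment of degree $m$, for an integer number $N\ge m$ of replicas, as a sum over the partitions of $N$. The physical values $N=0,1$ are outside this range. For $\beta=1$, Ref. [6] reaches them by continuing Taylor coefficients in $N$ and applying an approximate Borel–Padé resummation. It leaves open an exact resummation, the replica limit at general $\beta$, and the precise behavior at large $x$.

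Here we extend that formula to every real $N>-\beta/2$. The sum over partitions cannot be continued term by term. Only finitely many of its terms remain, and they are joined by a continuous spectrum whose weight vanishes at the integers $N\ge m$. This continuum can control the physical answer. For example, under Born's rule we find, as $x\to\infty$,

$$
1-\langle\operatorname{Tr}\rho^2\rangle\sim
\begin{cases}
(2\pi/x)^{3/2}\,e^{-9x/8}, & \beta=1,\\
2(\pi x)^{-1/2}\,e^{-x}, & \beta=2,\\
\frac{\beta-2}{\beta-1}\,e^{-x}, & \beta>2.
\end{cases}\tag{1}
$$

The first line corrects the tail $x^{-3/2}e^{-x}$ proposed in the Supplemental Material of Ref. [6].

We expand the observable in eigenfunctions of the hyperbolic Calogero–Sutherland model and then move the spectral contours. The starting integral is of the type that appears in Ramanujan's master theorem for root systems [7]. Producing mixed discrete and continuous spectra from residues goes back to Heckman and Opdam [8] and, in a form close to ours, to Neretin [9]. What we add is an arrangement of the residues at fixed $N$ in which every term has a limit at infinite dimension, together with bounds uniform in the dimension.

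Section I defines the models. Section II derives the formula at finite dimension, and Section III takes the scaling limit. Sections IV and V treat large and small $x$. The estimates are proved in the Supplemental Material.

## I. Models, averages, and notation

Let $y_1\ge\dots\ge y_q>0$, with $q\ge2$, be the eigenvalues of the unnormalized density matrix. Set $Z=\sum_iy_i$, $\rho_i=y_i/Z$ and $\theta=\beta/2$. Initially $y_i=1/q$. We consider the two models of Ref. [6].

In the *continuous model*, $\beta>0$ is arbitrary and $y(x)$ is the diffusion with generator

$$
L=\frac1\beta\sum_iy_i^2\partial_i^2+\sum_{i\ne j}\frac{y_iy_j}{y_i-y_j}\,\partial_i .
$$

Its stochastic equation is well posed for all $\beta>0$, also from coinciding initial points [10].

In the *discrete model*, the $y_i$ are the eigenvalues of $q^{-1}MM^\dagger$. Here $M$ is a product of $T$ independent $q\times q$ matrices with independent centered Gaussian entries of variance $1/q$, real for $\beta=1$ and complex for $\beta=2$. The scaling limit is $q\to\infty$ with $T/q\to x$.

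For a function $f$ of the normalized spectrum, define

$$
Q_q^x[f]=\mathbb E\big[Z^Nf(\rho)\big],\qquad Q^x[f]=\lim_{q\to\infty}Q_q^x[f],\qquad \langle f\rangle=\frac{Q^x[f]}{Q^x[1]} .
$$

**Throughout, $N$ is real and $N>-\theta$.** We write $p_\mu$ for power sums, so that $p_\mu(\rho)=\prod_i\operatorname{Tr}\rho^{\mu_i}$, and $e_j$ for elementary symmetric polynomials. The Rényi entropies are $S_n=(1-n)^{-1}\ln\operatorname{Tr}\rho^n$, and $S_1$ is the von Neumann entropy.

For a complex sequence $\lambda$ with finitely many nonzero entries, put $|\lambda|=\sum_i\lambda_i$, $l_i=\lambda_i-\theta(i-1)$, and

$$
\nu(\lambda)=\sum_i\Big[\frac{\lambda_i(\lambda_i-1)}\beta-(i-1)\lambda_i\Big],\qquad
B_q(\lambda)=(\theta q)^{-|\lambda|}\prod_{i=1}^q\frac{\Gamma(l_i+\theta q)}{\Gamma(\theta(q-i+1))} .
$$

Both are symmetric in $l_1,\dots,l_q$. At fixed $\lambda$, Stirling's formula gives

$$
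B_q(\lambda)=1+\nu(\lambda)/q+O(q^{-2}).\tag{2}
$$

For a partition $\kappa$, with length $\ell(\kappa)$ and conjugate $\kappa'$, let

$$
H_\kappa=\prod_{(i,j)\in\kappa}\big(\kappa_i-j+\theta(\kappa_j'-i)+\theta\big)\big(\kappa_i-j+\theta(\kappa'_j-i)+1\big).
$$

Let $J_\lambda$ be the Jack polynomials of parameter $2/\beta$, normalized so that $p_1^{|\lambda|}$ has coefficient one. The Jack characters $\chi_\mu$ are defined by

$$
p_\mu\,e^{p_1}=\sum_{\lambda}\frac{\theta^{|\lambda|}}{H_\lambda}\,\chi_\mu(\lambda)\,J_\lambda .\tag{3}
$$

Each $\chi_\mu$ is a polynomial in the sums $\sum_i[l_i^r-(l_i-\lambda_i)^r]$, $r\ge1$ [11]. It therefore extends to complex $\lambda$, symmetrically in the $l_i$. One has $\chi_\emptyset=1$ and $\chi_{(2)}=\beta\nu$. To a polynomial observable $f=\sum_\mu f_\mu p_\mu(\rho)$ we associate

$$
\hat f(\lambda)=\sum_\mu f_\mu\,\frac{(-1)^{|\mu|}\chi_\mu(\lambda)}{\Gamma(|\mu|-N)} .
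$$

## II. Spectral representation at finite dimension

### A. Diagrams with continuous rows

The spectrum will be labeled by Young diagrams whose first $k$ rows have complex length. For $a\in\mathbb C^k$ and a partition $\kappa$, set

$$
\lambda=\lambda(a,\kappa)=\big(a_1-\theta(k-1),\,a_2-\theta(k-2),\dots,a_k,\ \kappa_1,\kappa_2,\dots\big).
$$

The weight of this diagram is

$$
W_{k,\kappa}(a)=\frac{(-1)^{|\kappa|}\theta^{|\lambda|}}{H_\kappa}\prod_{i=1}^kg_\kappa(a_i)\prod_{i<j}w(a_i-a_j),\qquad
w(z)=\frac{\Gamma(\theta+z)\Gamma(\theta-z)}{\Gamma(z)\Gamma(-z)},\tag{4}
$$

where

$$
g_\kappa(z)=\frac{(-1)^{\kappa_1}\,\Gamma(\theta)\,\Gamma(\kappa_1-z)}{\Gamma(z-\kappa_1+\theta)\prod_{j=1}^{\kappa_1}(z-j+\theta\kappa'_j+\theta)(z-j+\theta\kappa_j'+1)} .
$$

In the half-plane $\operatorname{Re}z>\kappa_1-\theta-\min(\theta,1)$, the only singularities of $g_\kappa$ are simple poles at the integers $b\ge\kappa_1$.

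Let $(b,\kappa)$ denote $\kappa$ with a row of length $b$ placed on top, with $(0,\emptyset)=\emptyset$. Then

$$
-\operatorname*{Res}_{z=b}g_\kappa(z)=(-1)^b\frac{H_\kappa}{H_{(b,\kappa)}},\qquad g_\kappa(z+\theta)\,w(z+\theta-b)=g_{(b,\kappa)}(z).
$$

In the first identity, the denominator of the residue is the product of the hook factors of the new row. In the second, the two quotients

$$
\frac{\Gamma(z+2\theta-b)}{\Gamma(z+2\theta-\kappa_1)},\qquad\frac{\Gamma(\kappa_1-z-\theta)}{\Gamma(b-z-\theta)}
$$

supply the sign and the factors of the new columns $\kappa_1<j\le b$. Together the identities give

$$
-\operatorname*{Res}_{a_k=b}W_{k,\kappa}(a)=W_{k-1,(b,\kappa)}(a_1-\theta,\dots,a_{k-1}-\theta),\tag{5}
$$

with the same $\lambda$ on both sides. A residue thus turns the last continuous row into an ordinary one.

For $k\ge1$ define

$$
A_k=N+\frac{\theta k(k+1)}2,\qquad \sigma_{k,\kappa}=\frac{N-|\kappa|}k+\frac{\theta(k-1)}2 .
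$$

We call $(k,\kappa)$ *admissible* if

$$
|\kappa|+k\kappa_1<A_k,\tag{6}
$$

or equivalently $\sigma_{k,\kappa}>\kappa_1-\theta$. For each $k$ there are finitely many such $\kappa$, and $\emptyset$ is one of them.

On the contour $a_j=\sigma_{k,\kappa}+it_j$ with $\sum_jt_j=0$, we have $|\lambda|=N$ and $\nu(\lambda)=-E_{k,\kappa}-|t|^2/\beta$, where

$$
E_{k,\kappa}=E_k+\frac{|\kappa|(2A_k-|\kappa|-k)}{\beta k}-\nu(\kappa),\qquad
E_k=\frac{\beta k(k^2-1)}{48}+\frac{(k-1)N}2+\frac{N(k-N)}{\beta k}.
$$

These energies satisfy

$$
E_{k+1}-E_k=\frac{A_k^2}{\beta k(k+1)},\qquad E_{k,\kappa}\ge E_k+\frac{|\kappa|A_k}{\beta k}\quad\text{for admissible }(k,\kappa).\tag{7}
$$

The inequality follows from (6) and $\nu(\kappa)\le(\kappa_1-1)|\kappa|/\beta$.

We integrate over this contour with the notation

$$
\mathcal I_{k,\kappa}[\Phi]=\frac1{k!}\int_{t_1+\dots+t_k=0}W_{k,\kappa}(a)\,\Phi(\lambda)\,\frac{dt_1\cdots dt_{k-1}}{(2\pi)^{k-1}} .\tag{8}
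$$

For $k=1$ there is no integration, and we speak of a bound state.

Call $N$ *exceptional* if some $\sigma_{k,\kappa}$ is an integer. There are countably many such values. At an exceptional value, each term of the form (8) below, including its factor $\hat f$, means its limit as $N$ increases to that value. Section S1 shows that these limits exist.

### B. Calogero–Sutherland eigenfunctions

Take $k=q$ and $\lambda=\lambda(a,\emptyset)$. Let $F_\lambda(y)$ be the Heckman–Opdam function of type A with multiplicity $\theta$, parametrized so that $F_\lambda=J_\lambda/J_\lambda(1^q)$ for partitions. Let

$$
\omega(dy)=\prod_{i<j}|y_i-y_j|^\beta\prod_iy_i^{-\theta(q-1)-1}dy_i .
$$

We use three known results.

* **(F1)** [12] $F_\lambda$ is entire in $\lambda$. It is analytic, symmetric and homogeneous of degree $|\lambda|$ in $y$, with $F_\lambda(1^q)=1$. Adding $c$ to all $\lambda_i$ multiplies it by $\prod_iy_i^c$. One has $|F_\lambda|\le F_{\operatorname{Re}\lambda}$, and $|F_\lambda|\le1$ when all $\operatorname{Re}a_j=\theta(q-1)/2$. Every symmetric polynomial in $l_1,\dots,l_q$ is the eigenvalue on $F_\lambda$ of a differential operator with smooth coefficients off the diagonals. In particular $LF_\lambda=\nu(\lambda)F_\lambda$.
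* **(F2)** [12] Take all $\operatorname{Re}a_j=\theta(q-1)/2$. On symmetric functions, $h\mapsto\int h(y)F_\lambda(1/y)\,\omega(dy)$ is a constant multiple of a unitary map from $L^2(\omega)$ to $L^2\big(\prod_{i<j}w(a_i-a_j)\,d\operatorname{Im}a\big)$. Up to a constant, its inverse has kernel $F_\lambda(y)$.
* **(F3)** [13, Cor. 5.4] If all $\operatorname{Re}a_j$ are sufficiently negative, then $\int e^{-p_1(y)}F_\lambda(1/y)\,\omega(dy)$ is a constant times $\prod_j\Gamma(-a_j)$.

Apply (F2) and (F3) to $h=e^{-p_1}\prod_iy_i^c$ with $c$ large. This gives the case $\mu=\emptyset$ of

$$
(-1)^{|\mu|}p_\mu(y)\,e^{-p_1(y)}=\text{const}\int_{(\sigma+i\mathbb R)^q}\chi_\mu(\lambda)F_\lambda(y)\prod_j\Gamma(-a_j)\prod_{i<j}w(a_i-a_j)\,da\tag{9}
$$

for very negative $\sigma$. The integrand decays exponentially, and $w$ is regular for $|\operatorname{Re}z|<\theta$. Moving one contour at a time in small steps therefore extends (9) to every $\sigma<0$.

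For general $\mu$, apply the operator with eigenvalue $\chi_\mu$, in the sense of distributions off the diagonals. By (3) it maps $e^{-p_1}$ to the left side of (9). Both sides are continuous, so (9) holds everywhere, with a constant independent of $\mu$.

For $-\theta<\sigma<0$ we can average over the dynamics:

$$
\mathbb E\,F_\lambda(y)=q^{-|\lambda|}G(\lambda),\qquad
G(\lambda)=\begin{cases}e^{x\nu(\lambda)}&\text{(continuous model)},\\ B_q(\lambda)^T&\text{(discrete model)}.\end{cases}\tag{10}
$$

The first case is Itô's formula. The local martingale is a true one, because $|F_\lambda|$ is bounded by a power of the geometric Brownian motion $\prod_iy_i$.

In the second case, $F_\lambda(Y)$ is the average over rotations of $\prod_id_i^{\lambda_i}$, where $d_i$ is the ratio of consecutive principal minors of $Y$ [14]. For a Ginibre matrix $K$, the product formula for spherical functions gives $\mathbb EF_\lambda(KYK^\dagger)=F_\lambda(Y)\,\mathbb EF_\lambda(KK^\dagger)$. By Bartlett's decomposition, the variables $\theta q\,d_i(KK^\dagger)$ are independent Gamma variables of shapes $\theta(q-i+1)$. Hence $\mathbb EF_\lambda(KK^\dagger)=B_q(\lambda)$, with absolute convergence for $\sigma>-\theta$.

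### C. Moving the contours

**Proposition 1.** *In both models, for $x>0$ and every polynomial observable $f$,*

$$
Q_q^x[f]=\sum_{\substack{(k,\kappa)\ \text{admissible}\\ k+\ell(\kappa)\le q}}\mathcal I_{k,\kappa}\big[\hat f\,B_q\,G\big].\tag{11}
$$

*Proof.* Take $f=p_\mu$ and $m=|\mu|$, and suppose first that $N$ is not exceptional. In particular $N$ is not an integer. For $u>0$ put

$$
I_{k,\kappa}(\sigma)=\frac1{k!}\int_{(\sigma+i\mathbb R)^k}u^{|\lambda|}\,\chi_\mu\,W_{k,\kappa}\,B_q\,G\ \prod_{j=1}^k\frac{da_j}{2\pi i}.
$$

In vertical strips $B_q$ decays exponentially, while the other factors grow at most polynomially. For $k=q$, the Gamma functions $\Gamma(a_j+\theta)$ in $B_q$ cancel those in $g_\emptyset$. So (9) at the point $uy$, together with (10), gives

$$
\mathbb E\big[(-uZ)^me^{-uZ}p_\mu(\rho)\big]=c_q\,I_{q,\emptyset}(\sigma),\qquad-\theta<\sigma<0,\tag{12}
$$

where $c_q$ depends only on $q$ and $\beta$.

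Now increase $\sigma$. The poles of $B_q$ lie at $a_j\le-\theta(q-k+1)$ and will stay to the left of all contours. Thus $I_{k,\kappa}(\sigma)$ changes only when $\sigma$ crosses an integer $b\ge\kappa_1$. Move the $k$ variables across $b$ one at a time. By (5), each residue is regular in the remaining variables near $\operatorname{Re}a_j=b$, so by symmetry the $k$ residues contribute equally. Therefore

$$
I_{k,\kappa}(b-0)=I_{k,\kappa}(b+0)+I_{k-1,(b,\kappa)}(b-\theta).
$$

We move $I_{q,\emptyset}$ to $\sigma_{q,\emptyset}>0$. Each integral $I_{k,\kappa}$ with $k\ge1$ created on the way is moved in turn, from $\kappa_1-\theta$ to $\sigma_{k,\kappa}$. This creates $(k-1,(b,\kappa))$ exactly when $\kappa_1\le b<\sigma_{k,\kappa}$.

For $k\ge2$, the inequality $b<\sigma_{k,\kappa}$ is the admissibility of $(k-1,(b,\kappa))$, and it implies that of $(k,\kappa)$. Hence every move goes to the right, and each pair in (11) arises exactly once. The terms with $k=0$ are monomials in $u$. We obtain

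$$
I_{q,\emptyset}(\sigma)=\text{polynomial}(u)+\sum_{k,\kappa}I_{k,\kappa}(\sigma_{k,\kappa}).
$$

On each final contour $\operatorname{Re}|\lambda|=N$. Taking $z=|\lambda|$ as one integration variable, the sum becomes $\int_{N+i\mathbb R}u^z\Psi(z)\,dz/2\pi i$. The function $\Psi$ is continuous and integrable, and $\Psi(N)=\sum_{k,\kappa}\mathcal I_{k,\kappa}[\chi_\mu B_qG]$.

By the Cahen–Mellin integral, the left side of (12) equals

$$
\text{polynomial}(u)+(-1)^m\int_{N+i\mathbb R}u^z\,\Gamma(m-z)\,\mathbb E[Z^zp_\mu(\rho)]\,\frac{dz}{2\pi i}.
$$

The polynomial parts of the two sides of (12) differ by $O(u^N)$ on all of $(0,\infty)$. They coincide, since $N$ is not an integer. Uniqueness of the Fourier transform then identifies the integrands, and $z=N$ gives (11) up to the factor $c_q$.

To find $c_q$, take $f=1$ and let $N\uparrow0$. The factor $1/\Gamma(-N)$ sends every term to zero except $(1,\emptyset)$, which tends to one. So $c_q=1$. Exceptional $N$ follow by a limit from below, which preserves the strict inequality (6). ∎

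## III. Scaling limit

Apart from the range of summation, the dimension enters (11) only through $B_q$ and $G$. By (2), $B_qG\to e^{x\nu}$ in both models. This leads to the main result.

**Theorem 1.** *Consider the continuous model with $\beta>0$, or the discrete model with $\beta\in\{1,2\}$. Let $N>-\beta/2$ and $x>0$. For every polynomial observable $f$ the scaling limit exists, and*

$$
\boxed{\;Q^x[f]=\sum_{k\ge1}\ \sum_{\kappa:\ |\kappa|+k\kappa_1<A_k}\mathcal I_{k,\kappa}\big[\hat f\,e^{x\nu}\big].\;}\tag{13}
$$

*For $k\ge2$, the moduli of the terms with given $k$ add up to at most $\exp(-\beta xk^3/48+Ck^2\ln k)$, where $C=C(\beta,N,x,f)$.*

*Moreover, the $Z^N$-weighted law of $(\rho_1,\rho_2,\dots)$ converges. The limit is determined by (13) and is supported on $\sum_i\rho_i=1$. For every real $n\ge1$, the average of $S_n$ converges to its finite average under this law.*

*Proof.* Section S1 gives the bound on the terms. It also dominates the integrands in (11) by a summable family of integrable functions that does not depend on $q$. Dominated convergence yields (13).

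The set $\nabla=\{\rho_1\ge\rho_2\ge\dots\ge0,\ \sum_i\rho_i\le1\}$ is compact for coordinatewise convergence. The functions $p_2,p_3,\dots$ are continuous on $\nabla$ and separate points. By the Stone–Weierstrass theorem, the finite measures $Q_q^x$ converge weakly to a measure $Q^x$ determined by (13). Section S2 shows that $Q^x[1]>0$ and proves the last two assertions. ∎

The entropies are themselves sums of nonnegative polynomial observables, since $S_1=\sum_{j\ge1}\operatorname{Tr}\rho(1-\rho)^j/j$ and $(n-1)S_n=\sum_{j\ge1}(1-\operatorname{Tr}\rho^n)^j/j$. So (13) gives a convergent expression for $\langle S_n\rangle$ at every $x>0$ and every integer $n\ge1$.

**Integer replicas.** Let $f=p_\mu$, and let $N\ge|\mu|$ be an integer. The zero of $1/\Gamma(|\mu|-N)$ removes all terms with $k\ge2$. A bound state survives only if $g_\kappa$ has a pole at $N-|\kappa|$, that is, if $\lambda=(N-|\kappa|,\kappa)$ is a partition. By (5),

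$$
Q^x[p_\mu]=\sum_{\lambda\vdash N}(N-|\mu|)!\,\frac{\theta^N\chi_\mu(\lambda)}{H_\lambda}\,e^{x\nu(\lambda)} .
$$

By (3), the prefactor is the coefficient of $J_\lambda$ in $p_\mu p_1^{N-|\mu|}$. This is the formula of Ref. [6].

**Born's rule at $\beta=1$.** For $k\le2$ only $\kappa=\emptyset$ is admissible, and $(E_1,E_2,E_3)=(0,\frac98,\frac{13}6)$. For $k=2$ the contour is $a=\frac34\pm it$, and $w(2it)=2t\tanh2\pi t$. The first two terms of (13) give

$$
\langle\operatorname{Tr}\rho^2\rangle=1-e^{-9x/8}\int_0^\infty\frac{t\tanh(2\pi t)}{t^2+1/16}\,e^{-2xt^2}\,dt+O(e^{-2x}),\qquad x\to\infty .
$$

The rate $1$ proposed in Ref. [6] was read off from the continued hook diagrams $(N-1,1)$ and $(N-2,1,1)$. Both violate (6) at $\beta=N=1$, so they are absent from the expansion.

## IV. Large-$x$ behavior of the purity and the entropies

Write $A=A_1=N+\theta$. The bound state $\kappa=(1)$ is admissible exactly when $A>2$. Otherwise the lowest excitation is the continuum $(2,\emptyset)$.

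For $A<2$, the entropy amplitudes involve the rank-two spectra $\rho^{(r)}=(e^r,e^{-r})/(2\cosh r)$, $r>0$, and the measure

$$
\mathfrak m(dr)\propto\cosh^Nr\,\sinh^\beta r\ \varphi(r)\,dr,\qquad\varphi(r)={}_2F_1\big(\tfrac\theta2,\tfrac\theta2;\theta+\tfrac12;-\sinh^2r\big).
$$

Since $\varphi(r)=O((1+r)e^{-\theta r})$, its density is $O((1+r)e^{Ar})$. We can therefore normalize it by $\int\mathfrak m(dr)/(2\cosh^2r)=1$.

**Theorem 2.** *Let $\beta>0$ and $N>-\beta/2$. As $x\to\infty$, the scaling functions satisfy*

$$
1-\langle\operatorname{Tr}\rho^2\rangle\sim
\begin{cases}
\dfrac{\theta^{3/2}\,\Gamma(\theta)^3\,\Gamma(A)\,\Gamma(1-A/2)^2}{\sqrt\pi\,\Gamma(2-N)\,\Gamma(\theta+A/2)^2}\;x^{-3/2}\,e^{-A^2x/(2\beta)},&A<2,\\[3mm]
2\,\theta^{-3/2}\,(\pi x)^{-1/2}\,e^{-x/\theta},&A=2,\\[1mm]
\dfrac{2(A-1)(A-2)}{\theta\,(A+\theta-2)}\;e^{-(A-1)x/\theta},&A>2.
\end{cases}\tag{14}
$$

*If $A<2$, then for every real $n\ge1$,*

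$$
\langle S_n\rangle\sim\big(1-\langle\operatorname{Tr}\rho^2\rangle\big)\int_0^\infty S_n(\rho^{(r)})\,\mathfrak m(dr).\tag{15}
$$

*Proof.* By (7) and (S1), the terms of (13) with $E_{k,\kappa}>E$ add up to $O(e^{-(E+c)x})$ for some $c>0$. It suffices to evaluate the lowest terms.

Restricting (3) to one variable gives $\chi_\mu((N))=N(N-1)\cdots(N-|\mu|+1)$. So the term $(1,\emptyset)$ equals

$$
f(1,0,0,\dots)\,\frac{\theta^N\Gamma(\theta)}{\Gamma(A)}\,e^{-E_1x}.\tag{16}
$$

With $f=1$ this is the leading behavior of $Q^x[1]$. For $f_0=1-\operatorname{Tr}\rho^2$ it vanishes, and

$$
\hat f_0=-\frac{\beta\,(\nu+E_1)}{\Gamma(2-N)} .
$$

Let $A>2$. Then $E_{1,(1)}-E_1=2(A-1)/\beta$. This is less than both $E_2-E_1=A^2/(2\beta)$ and $2A/\beta$, so by (7) the term $(1,(1))$ dominates. From (4), it equals

$$
\frac{2\theta^{N-1}\Gamma(\theta)}{(A+\theta-2)\,\Gamma(A-2)}\,e^{-E_{1,(1)}x}.
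$$

Let $A\le2$. Then $(2,\emptyset)$ dominates, and it equals

$$
\frac{\theta^N\Gamma(\theta)^2\,e^{-E_2x}}{2\pi\,\Gamma(2-N)}\int_{\mathbb R}\left|\frac{\Gamma(1-A/2+it)}{\Gamma(\theta+A/2+it)}\right|^2w(2it)\,e^{-xt^2/\theta}\,dt .
$$

Near $t=0$ we have $w(2it)\sim4\Gamma(\theta)^2t^2$. At $A=2$ this zero is cancelled by $|\Gamma(it)|^2\sim t^{-2}$. Laplace's method and division by $Q^x[1]$ give (14).

Now let $A<2$ and $f=f_0h$, with $h$ a polynomial observable. The same computation shows that $Q^x[f]/Q^x[f_0]$ tends to the value of $\hat f/\hat f_0$ at $a=(A/2,A/2)$. By (11), the continuous model with $q=2$ has the same limit, because $B_2$ cancels from the ratio.

For $q=2$, the variable $r=\frac12\ln(y_1/y_2)$ is independent of $y_1y_2$, and $Z=2\sqrt{y_1y_2}\cosh r$. By (F2), the density of $r$ is proportional to

$$
\sinh^\beta r\int_{\mathbb R}e^{-xt^2/\theta}\varphi_t(r)\,w(2it)\,dt,
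$$

where $\varphi_t$ is the rank-one eigenfunction and $|\varphi_t|\le\varphi_0=\varphi$. Since $f(\rho^{(r)})=O(e^{-2r})$ and $A<2$, dominated convergence identifies the limit:

$$
\lim_{x\to\infty}\frac{Q^x[f]}{Q^x[f_0]}=\int f(\rho^{(r)})\,\mathfrak m(dr).\tag{17}
$$

To pass to entropies, put $U_s=\sum_{j\ge2}\rho_j^s$. Section S3 provides $s\in(A/2,1)$ with $Q^x[U_s]=O(Q^x[f_0])$. This $U_s$ is integrable against $\mathfrak m$. By (S4), for every $\eta>0$ some polynomial $h$ satisfies $|S_n-f_0h|\le\eta U_s$. Letting $\eta\to0$ extends (17) to $f=S_n$. ∎

Setting $N=1$ gives (1). For forced measurements at $\beta=1$, the right side of (14) is $(\pi/(2x))^{3/2}e^{-x/8}$. Both physical averages of the orthogonal class lie in the range of (15).

## V. Small-$x$ expansion for general $\beta$

References [2, 6] expand $\langle(\operatorname{Tr}\rho^n)^J\rangle$ in $x$ at integers $N\ge nJ$. They then continue the coefficients polynomially in $N$ and $J$, and differentiate at $J=0$. We show that this procedure is correct. Let $\alpha=2/\beta$ and $c_n=n^{n-1}/n!$.

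**Theorem 3.** *Let $\beta>0$ and $N>-\beta/2$, and let $n\ge2$ be an integer. As $x\to0$, $\langle S_n\rangle+\ln x$ has an asymptotic expansion in powers of $x$, equal to the replica expansion at every order. In particular,*

$$
\langle S_2\rangle=-\ln x-\frac{\alpha-1}2\,x+\Big[\frac{\alpha(4-N)}3-\frac{(\alpha-1)^2}{24}\Big]x^2+O(x^3).\tag{18}
$$

*Proof.* By Theorem 1 we may use the continuous model. For $p_n=p_n(y)$, Itô's formula gives

$$
dp_n=\frac n2\Big[\sum_{j=1}^{n-1}p_jp_{n-j}+(\alpha-1)(n-1)p_n\Big]dx+dM_n,\qquad d[M_i,M_j]=\alpha\,ij\,p_{i+j}\,dx .\tag{19}
$$

Thus $L$ maps $Z^Np_\mu(\rho)$ to a finite combination of functions of the same form. The coefficients are independent of $q$ and polynomial in $N$. Each application of $L$ lowers $|\mu|-\ell(\mu)$ by at most one, and the initial value $q^{\ell(\mu)-|\mu|}$ tends to zero unless $|\mu|=\ell(\mu)$.

Iterate Dynkin's formula, using the moment bounds on $Z$ from Section S2. It follows that $Q^x[p_\mu]$ has a Taylor expansion to all orders, with coefficients polynomial in $N$, and that it is $O(x^{|\mu|-\ell(\mu)})$.

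Write $\|\cdot\|_r$ for the upper limit of the $L^r$ norm as $q\to\infty$. Taking $\mu=(n^r)$ and $N=nr$ gives $\|p_n\|_r=O(x^{n-1})$ for every $r$. The Burkholder–Davis–Gundy inequality then gives $\|M_n\|_r=O(x^n)$. Since $(n-1)c_n=\frac n2\sum_jc_jc_{n-j}$, induction in (19) yields $\|p_n-c_nx^{n-1}\|_r=O(x^n)$. Hence

$$
\xi=\frac{\operatorname{Tr}\rho^n}{c_nx^{n-1}}-1\qquad\text{satisfies}\qquad\langle|\xi|^r\rangle=O(x^r)\ \text{ for all }r .
$$

In particular, the event $|\xi|>1/2$ has probability smaller than every power of $x$. For $0<s<1$ we have $S_n\le S_s\le\ln(1+U_s)/(1-s)$, so (S3) gives $\langle S_n^2\rangle=O(1/x)$. By the Cauchy–Schwarz inequality, that event does not contribute at any order. Therefore

$$
\langle S_n\rangle=-\ln x-\frac1{n-1}\Big[\ln c_n+\sum_{j=1}^r\frac{(-1)^{j-1}}j\langle\xi^j\rangle\Big]+O(x^{r+1}).\tag{20}
$$

On the other hand, $\langle(\operatorname{Tr}\rho^n)^J\rangle=(c_nx^{n-1})^J\sum_j\binom Jj\langle\xi^j\rangle$. At each order in $x$, the sum is a polynomial in $N$ and $J$, so it is fixed by its values at integers $N\ge nJ$. Differentiating at $J=0$ and dividing by $1-n$ reproduces (20).

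For $n=2$, iteration of (19) gives, in the limit $q\to\infty$,

$$
\mathbb Ep_2=x+\frac{\alpha-1}2x^2+\frac{(\alpha-1)^2+\alpha}6x^3+O(x^4).
$$

It also gives, to leading order, $\operatorname{Var}Z=\alpha x^2/2$, $\operatorname{Cov}(Z,p_2)=4\alpha x^3/3$ and $\operatorname{Var}p_2=4\alpha x^4$. Expanding $Z^N\ln[p_2/(xZ^2)]$ to second order in $Z-1$ and $p_2/x-1$ yields (18). ∎

At $\beta=1$, the quadratic coefficient in (18) is $47/24$ for $N=1$ and $21/8$ for $N=0$. At $\beta=2$ it is $1$ and $4/3$. These are the values reported in Refs. [2, 6]. The linear term vanishes only at $\beta=2$.

## VI. Conclusions

Equation (13) determines the limiting spectrum at each time, for Born's rule, for forced measurements and for all intermediate weights. It also explains why integer replicas can give the wrong late-time rate. They receive no contribution from the continuum, and they contain bound states that disappear as $N$ is lowered.

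Our proofs concern the two models of Section I. That local circuits share their scaling limit is the expectation of Refs. [2, 6], and we have not addressed it. Two questions within these models are also not treated here: the small-$x$ expansion of the von Neumann entropy, and the late-time entropy amplitudes for $\beta+2N\ge4$.

## Supplemental Material

### S1. Bounds on the spectral integrals

Fix $f$, a compact range of $N>-\theta$, a number $x_0>0$, and $0<\delta\le\min(\theta,1)/8$. Constants may depend on these and on $\beta$, but not on $q$, $k$ or $\kappa$. By (6), $\kappa_1\le Ck$ and $|\kappa|\le Ck^2$. So there are at most $e^{Ck^2}$ admissible $\kappa$ for each $k$.

**Bound states.** For $k=1$ and $f=p_\mu$, the only possible singularity in $N$ is a simple pole of $g_\kappa$. It occurs when $\lambda$ is a partition of the integer $N$. If $N\ge|\mu|$, it is cancelled by $1/\Gamma(|\mu|-N)$. If $N<|\mu|$, it is cancelled by $\chi_\mu(\lambda)$, which vanishes there by (3).

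**Poles near the contour.** Let $k\ge2$ and $\sigma=\sigma_{k,\kappa}$. Among the integers $\ge\kappa_1$, let $b$ be one nearest to $\sigma$. With $\Delta$ the Vandermonde product, write

$$
\hat f\,W_{k,\kappa}=\frac{\Delta(a)}{\prod_j(a_j-b)}\,R(a).
$$

Since $w(0)=0$, the function $R$ is holomorphic on the tube $|\operatorname{Re}a_j-\sigma|\le\delta$. There

$$
|R(a)|\le e^{Ck^2\ln k}\prod_j(1+|\operatorname{Im}a_j|)^{Ck}.
$$

Indeed, $H_\kappa\ge\theta^{|\kappa|}$, and the linear denominators in $g_\kappa$ are bounded below. The function $\hat f$ is bounded by a fixed power of $k+|\operatorname{Im}a|$, and $w(z)/z$ grows polynomially. Finally, $\Gamma(-z)/\Gamma(z+\theta)$, with its nearest pole removed, is polynomially bounded in $\operatorname{Im}z$. This holds uniformly for $\operatorname{Re}z\ge-\theta-\delta$, because the shift $z\to z+1$ multiplies the ratio by $-1/[(z+1)(z+\theta)]$.

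Lagrange interpolation separates the poles:

$$
\frac{\Delta(a)}{\prod_j(a_j-b)}=\sum_{j=1}^k\pm\frac{\Delta\big((a_i)_{i\ne j}\big)}{a_j-b}.
$$

In the $j$th term, shift $a_j$ by $\delta$ away from $b$, and shift one other variable by the opposite amount. This preserves $|\lambda|=N$ and ensures $|a_j-b|\ge\delta$. The resulting integrals are continuous as $\sigma\uparrow b$. This proves that the limits at exceptional $N$ exist.

On the shifted contours, $\operatorname{Re}\nu=-E_{k,\kappa}+(2\delta^2-|t|^2)/\beta$. Gaussian integration gives, for all $x\ge x_0$,

$$
\big|\mathcal I_{k,\kappa}[\hat fe^{x\nu}]\big|\le\exp\big[Ck^2\ln k-(E_{k,\kappa}-2\delta^2/\beta)\,x\big].\tag{S1}
$$

With (7), this is the bound in Theorem 1.

**Uniformity in $q$.** At $t=0$ on the unshifted contour, admissibility makes $(l_1,\dots,l_q)$ nonincreasing. Every partial sum of $\lambda$ is at most $N$. For $r\ge k$ terms this is clear. For $r<k$ terms, the sum is $r(N-|\kappa|)/k-\theta r(k-r)/2$, which is at most $N$ because $N>-\theta$. So $(l_i)$ is majorized by the sequence $(N,-\theta,\dots,-\theta(q-1))$ of the one-row diagram $(N)$.

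The function $\ln\Gamma(l+\theta q)-l^2/[2(\theta q+N)]$ is convex on $(-\theta q,N]$. Karamata's inequality gives

$$
B_q(\lambda)\le B_q((N))\,\exp\Big[-\frac{\theta\,(E_{k,\kappa}-E_1)}{\theta q+N}\Big]\le e^{(C-ck^3)/q}.
$$

The common value $X$ of $l_1+\theta q,\dots,l_k+\theta q$ is at least the mean of all the $l_i+\theta q$. Hence $\theta q/2\le X\le\theta q+N$, and the two shifts by $\pm\delta$ cost at most a factor $e^{C/q}$. Using $|\Gamma(X+it)/\Gamma(X)|^2=\prod_{j\ge0}[1+t^2/(X+j)^2]^{-1}$, we find on the shifted contours

$$
|B_q(\lambda)|\le e^{(C-ck^3)/q}\prod_{j=1}^k\Big(1+\frac{t_j^2}{(Cq)^2}\Big)^{-q/2}.\tag{S2}
$$

In the continuous model, $|B_q|\le C$, so the integrands that led to (S1) dominate those of (11).

In the discrete model, raise (S2) to the power $T+1\sim xq$. The exponent in the product is then of order $q^2\ge qk$, and $(1+v/r)^r$ increases with $r$. So for any fixed $D$ and all sufficiently large $q$,

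$$
|B_qG|\le Ce^{-ck^3}\prod_j\Big(1+\frac{c\,t_j^2}{Dk}\Big)^{-Dk},
$$

with $c,C$ depending also on $x$. For $D$ large, this compensates the polynomial growth of the remaining factors. The integrals are then at most $e^{C'k^2\ln k-ck^3}$, which is summable over admissible pairs.

### S2. Small eigenvalues and entropies

Let $x$ stay bounded, with $x=T/q$ in the discrete model. We allow any positive initial spectrum with $Z=1$.

All real moments of $Z$ are bounded uniformly for large $q$. In the continuous model, $\ln Z$ has drift bounded by $1/\beta$ and diffusion rate bounded by $2/\beta$. This also bounds the moments of the running supremum of $Z^{\pm1}$, for every $q$. In the discrete model, one step multiplies $Z$ by $\sum_i\rho_i\zeta_i$, where the $\theta q\,\zeta_i$ are Gamma variables of shape $\theta q$. For $r\notin(0,1)$, Jensen's inequality bounds the $r$th moment of this factor by $\mathbb E\zeta_1^r=1+O(1/q)$. In particular, $Q_q^x[1]\ge1/\mathbb EZ^{-N}$ stays away from zero.

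Since $e_j$ is proportional to $J_{(1^j)}$, both models satisfy $\mathbb Ee_j(y)\le e^{-j(j-1)x/2}e_j(\rho(0))$. Newton's inequalities give $e_j(\rho)\le e_2(\rho)^{j-1}$. Also, for $j\ge2$,

$$
e_j(\rho)\ge\rho_2\cdots\rho_j\Big(\rho_1+\sum_{i>j}\rho_i\Big)\ge\frac{\rho_j^{\,j-1}}j .
$$

So $\rho_j\le2\,e_j(y)^{1/(j-1)}Z^{-j/(j-1)}$. For $0<s<1$, the inequalities of Hölder and Jensen now yield

$$
Q_q^x[\rho_j^s]\le C\big(\mathbb Ee_j(y)\big)^{s/(j-1)}\le Ce^{-sjx/2}\,e_2(\rho(0))^s,\qquad Q_q^x[U_s]\le\frac Cx\,e_2(\rho(0))^s.\tag{S3}
$$

The first bound makes $Q_q^x[1-\sum_{j\le J}\rho_j]$ uniformly small for large $J$. Hence $Q^x$ is supported on $\sum_j\rho_j=1$. By Fatou's lemma, $Q^x[U_s]\le C/x$.

Next we claim that for $n\ge1$ and $\eta>0$ there is a polynomial observable $h$ with

$$
\big|S_n-(1-\operatorname{Tr}\rho^2)\,h\big|\le\eta\,U_s\qquad\text{whenever }\textstyle\sum_j\rho_j=1.\tag{S4}
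$$

Let $\psi$ be continuous and nondecreasing, equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,1]$. Put $\tilde S_n=S_n$ for $n>1$, and $\tilde S_1=-\sum_j\psi(\rho_j)\rho_j\ln\rho_j$. Then $h=\psi(\rho_2)\tilde S_n/(1-\operatorname{Tr}\rho^2)$, taken to be zero where $\psi(\rho_2)=0$, is continuous on $\nabla$.

Because $S_n\le S_1\le\sum_{j\ge2}\rho_j(1-\ln\rho_j)$, the left side of (S4) is at most

$$
\sum_{j\ge2:\ \rho_j\le2\varepsilon}\rho_j(1-\ln\rho_j).
$$

For small $\varepsilon$ this is at most $\eta U_s/2$. Since $1-\operatorname{Tr}\rho^2\le2U_s$, we may replace $h$ by a uniformly close polynomial. This proves (S4). Together, (S3) and (S4) give $Q_q^x[S_n]\to Q^x[S_n]<\infty$.

### S3. A late-time bound for fractional moments

Let $A<2$, and use the continuous model. Write $e_2=e_2(\rho)=(1-\operatorname{Tr}\rho^2)/2$ and $v_i=\rho_i(1-\rho_i)/e_2$. From $LZ=0$ and $Le_2(y)=-e_2(y)$ we get

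$$
\frac{L(Z^Ne_2^s)}{Z^Ne_2^s}=-s+\frac1\beta\sum_i\Big[(N-2s)(N-2s-1)\rho_i^2+2s(N-2s)\rho_iv_i+s(s-1)v_i^2\Big].
$$

The $v_i$ lie in $[0,1]$ and sum to $2$, so $\sum_iv_i^2\le2$. Since $e_2\le1-\rho_1$, we have $v_1\ge\rho_1$, and therefore $1-4e_2\le\rho_1^2\le\sum_i\rho_iv_i\le1$. For $0<s<1$ it follows that

$$
L(Z^Ne_2^s)\ge\gamma_s\,Z^Ne_2^s-C\,Z^Ne_2,\qquad\gamma_s=-E_2+\frac2\beta\Big(s-\frac A2\Big)^2 .
$$

Integrate from $x$ to $x'>x$, and apply Hölder's inequality at time $x'$:

$$
Q_q^x[e_2^s]\le e^{-\gamma_s(x'-x)}\,Q_q^{x'}[e_2]^s\,Q_q^{x'}[1]^{1-s}+C\int_x^{x'}e^{-\gamma_s(\tau-x)}\,Q_q^\tau[e_2]\,d\tau .
$$

Choose $s\in(A/2,1)$ so close to $1$ that $(1-s)(E_2-E_1)<\gamma_s+E_2$. Let $q\to\infty$, and then $x'\to\infty$. By (14) and (16), whose proofs did not use this section, the first term tends to zero and the second is $O(x^{-3/2}e^{-E_2x})$.

Finally, the Markov property, scale invariance and (S3) over one unit of time give $Q_q^{x+1}[U_s]\le C\,Q_q^x[e_2^s]$. By Fatou's lemma,

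$$
Q^x[U_s]=O\big(x^{-3/2}e^{-E_2x}\big)=O\big(Q^x[1-\operatorname{Tr}\rho^2]\big),
$$

which is the bound used in Theorem 2.

## References

[1] M. J. Gullans and D. A. Huse, Phys. Rev. X **10**, 041020 (2020); L. Fidkowski, J. Haah and M. B. Hastings, Quantum **5**, 382 (2021).

[2] A. De Luca, C. Liu, A. Nahum and T. Zhou, *Universality classes for purification in nonunitary quantum processes*, arXiv:2312.17744.

[3] V. B. Bulchandani, S. L. Sondhi and J. T. Chalker, *Random-matrix models of monitored quantum circuits*, arXiv:2312.09216; F. Gerbino, P. Le Doussal, G. Giachetti and A. De Luca, Quantum Rep. **6**, 200 (2024).

[4] G. Akemann, Z. Burda and M. Kieburg, *Universality of local spectral statistics of products of random matrices*, arXiv:2008.11470; D.-Z. Liu, D. Wang and Y. Wang, Commun. Math. Phys. **399**, 1811 (2023).

[5] B. Magni, F. Gerbino, X. Turkeshi and A. De Luca, *Universal purification dynamics of monitored Clifford circuits*, arXiv:2607.06683.

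[6] F. Gerbino, D. Kim, G. Giachetti, A. De Luca and X. Turkeshi, *Universal purification dynamics in real non-unitary quantum processes*, arXiv:2603.10751.

[7] G. Ólafsson and A. Pasquale, J. Fourier Anal. Appl. **19**, 1150 (2013).

[8] G. J. Heckman and E. M. Opdam, *Yang's system of particles and Hecke algebras*, Ann. of Math. **145**, 139 (1997).

[9] Yu. A. Neretin, *Plancherel formula for Berezin deformation of $L^2$ on Riemannian symmetric space*, J. Funct. Anal. **189**, 336 (2002).

[10] E. Cépa and D. Lépingle, Probab. Theory Relat. Fields **107**, 429 (1997); ESAIM Probab. Stat. **5**, 203 (2001).

[11] M. Lassalle, *A positivity conjecture for Jack polynomials*, arXiv:math/0703487, Secs. 2.2 and 3; A. Okounkov and G. Olshanski, *Shifted Jack polynomials, binomial formula, and applications*, arXiv:q-alg/9608020.

[12] E. M. Opdam, Acta Math. **175**, 75 (1995); B. Schapira, Geom. Funct. Anal. **18**, 222 (2008).

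[13] D. Brennecken and M. Rösler, *The Dunkl–Laplace transform and Macdonald's hypergeometric series*, arXiv:2202.12164.

[14] J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford University Press, 1994).
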